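# On Reductions to Improper Learning: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

### Abstract

*Applebaum, Barak and Xiao (FOCS '08) showed that if a language reduces to improper learning of circuits in a constant number of rounds, then its worst-case hardness yields auxiliary-input one-way functions and its average-case hardness yields one-way functions. We give a short proof of this theorem from first principles, in the full agnostic setting. The original proof samples nearly uniform preimages by means of the Impagliazzo–Luby theorem. Ours takes an ordinary inverter and records only how often it succeeds.*

*Counting also gives a direct proof of the companion statement, that a fully non-adaptive reduction from an* **NP**-*complete language collapses the Polynomial Hierarchy. This proof uses neither one-way functions nor a hiding protocol.*

## 1. Introduction

In Valiant's PAC model [22], a learner sees random examples labeled by an unknown concept and must predict the labels of fresh examples. In the agnostic model [18] the labels are arbitrary, and the learner must do nearly as well as the best concept in the class. The learner is *improper* if its hypothesis may be any circuit. Improper learning of small circuits is hard if one-way functions exist, and it is natural to ask whether $\mathbf P\ne\mathbf{NP}$ would suffice.

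Applebaum, Barak and Xiao [3] explained why this would be difficult to prove. Their main result says that an **NP**-hardness reduction of bounded adaptivity would turn average-case hardness in **NP** into one-way functions, and that a fully non-adaptive one would collapse the Polynomial Hierarchy (**PH**).

### 1.1. Our Results

We give simpler proofs of both parts. The reductions are those of [3] and are defined in Section 2.

**Theorem 1** ([3, Theorems 2 and 4.2, Lemma 4.7]). *Suppose that $L$ reduces to agnostic circuit learning by a Turing reduction of bounded adaptivity. If $L\notin\mathbf{BPP}$, then auxiliary-input one-way functions exist. If $L$ is hard on average, then one-way functions exist.*

**Theorem 2** (cf. [3, Corollary 4.8]). *If the reduction is fully non-adaptive, then $L\in\mathbf{AM}\cap\mathbf{coAM}$.*

The proof of Theorem 1 cites nothing beyond the inequalities of Markov and Hoeffding. The proof of Theorem 2 uses the classical protocols for set lower bounds and for comparing entropies.

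Two further claims in [3] about Karp reductions are not reproved here: the zero-knowledge statements in the agnostic case, and a collapse for the *computational* gap problem. The derivation of the latter in [3] has a gap, explained in Section 4.3.

**Related work.** The proof of Theorem 1 in [3] rests on the Impagliazzo–Luby theorem [17], which converts inverters into samplers of nearly uniform preimages. It then takes a majority vote over sampled labels, compares the real sampler with an ideal one, analyzes the vote in two cases, and derandomizes. We replace all of this, including the theorem of [17], by Lemma 3.1. Later work obtains stronger learners from universal extrapolation [14]; see [10] for a survey. For Theorem 2, the argument of [3] reduces $L$ to inversion and adapts the protocol of Akavia et al. [2], with its heavy and light queries and its hiding step.

Most of our ingredients are classical. From [3] we keep the ideas of competing with the optimal classifier and of removing one round at a time. Counting by hashing goes back to Stockmeyer [21] and others. The hashed function we invert, and its use for estimating probabilities, come from [17, 16]. The plug-in rule is standard [7, Chapter 2]. Forcing a prover's one-sided claims to be tight by checking their average comes from [8, 5] (see also [2, 13]), and random thresholds are used in [5, 15]. Our contribution is the shorter route through these ideas described next.

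### 1.2. Our Techniques

**Underestimates suffice.** Let $N(x,b)$ be the number of seeds on which the reduction's sampler outputs the labeled example $(x,b)$. The best prediction at $x$ is the label with the larger count. It is enough to have estimates $\widetilde N\le N$ whose *total* deficit is small. Any inverter supplies them: append a hash of the seed to $(x,b)$, and estimate the number of hash values on which the inverter succeeds. This number cannot exceed $N(x,b)$, and it falls short only through collisions and inversion failures. It does not matter which preimage the inverter returns, so there is no output distribution to control.

**Mixing instead of hiding.** A prover can also supply underestimates. The difficulty is that the reduction may evaluate a hypothesis at points that rarely occur as examples. We add the distribution of evaluation points to the counts of *both* labels, which leaves their difference unchanged. The average that the verifier must check is then, up to a small error, a linear combination of two entropies.

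### 1.3. Organization

Section 2 fixes definitions. Sections 3 and 4 prove Theorems 1 and 2. Appendix A proves the standard amplification lemma that we use.

## 2. Preliminaries

**Notation.** Logarithms are to base 2, $H$ is Shannon entropy, and PPT means probabilistic polynomial time. A function is *noticeable* if it is at least an inverse polynomial.

**Learning models.** A *query* is a circuit $C:\{0,1\}^m\to\{0,1\}^n\times\{0,1\}$. Write
$$P_C(x,b)=\Pr_r[C(r)=(x,b)],\qquad \operatorname{agr}_C(h)=\sum_x P_C(x,h(x)).$$
Let $\mathcal C$ be the class of circuits of size $n^2$, or any other fixed polynomial. A circuit $h$ is *$\varepsilon$-good* for $C$ if $\operatorname{agr}_C(h)>\operatorname{agr}_C(f)-\varepsilon$ for all $f\in\mathcal C$. Such an $h$ is also a valid PAC answer, so reductions to PAC learning are a special case of what follows.

**Definition 2.1** ([3, Definition 4.1]). *A reduction of bounded adaptivity from $L$ to agnostic circuit learning has a constant number $t$ of rounds and a noticeable accuracy $\varepsilon$. In each round, a polynomial-time machine reads the input $z$, the coins $\omega$ and the circuits of all earlier hypotheses, and outputs $\mathrm{poly}(|z|)$ queries. A final polynomial-time machine $M$ reads the same data and outputs a bit. Against every strategy that answers all queries with $\varepsilon(|z|)$-good hypotheses, this bit equals $L(z)$ with probability at least $2/3$.*

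*The reduction is fully non-adaptive if $t=1$ and $M$ uses the hypotheses only by evaluating them at points determined by $z$ and $\omega$.*

A language $L$ is *hard on average* if there is a PPT sampler $S$ such that every PPT algorithm, given $z\leftarrow S(1^n)$, computes $L(z)$ with at most negligible advantage over $1/2$.

### 2.1. Auxiliary input primitives

**Definition 2.2.** *Let $I$ be $\{0,1\}^*$ or $1^*$. Let $\{g_u\}_{u\in I}$ be a polynomial-time computable family of functions on $\mathrm{poly}(|u|)$ bits. It is one-way if, for every PPT algorithm that is given $u$, there is an infinite set of indices $u$ on which the algorithm inverts $g_u$, on the image of a uniform input, with negligible probability.*

For $I=\{0,1\}^*$ this is an auxiliary-input one-way function [20]. For $I=1^*$ it is a one-way function in the sense of [3, Section 2.1], so security is required on infinitely many lengths.

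**Lemma 2.3** (Yao [23]; proved in Appendix A). *Suppose that no family indexed by $I$ is one-way. Then for every polynomial-time family $\{g_u\}_{u\in I}$ and every inverse polynomial $\delta$, some PPT algorithm inverts $g_u$ with failure probability at most $\delta(|u|)$ for all sufficiently long $u\in I$.*

## 3. Turing Reductions to Learning Yield One-Way Functions

### 3.1. A single query

Let $C$ be a query with $m$ inputs, let $\gamma=2^{-d}$ for an integer $d\ge1$, and let $\ell\ge m+d$. For a matrix $G\in\mathbb F_2^{\ell\times m}$ and $i\in[\ell]$, let $G_i$ consist of the first $i$ rows of $G$. Define
$$F_C(r,i,G)=(C(r),\,i,\,G,\,G_ir).$$

**Lemma 3.1.** *Let $A$ be a randomized algorithm that inverts $F_C$ with failure probability $\delta$. In time polynomial in $|C|$, $\ell$, $1/\gamma$ and the running time of $A$, and without knowing $\delta$, one can sample a deterministic circuit $h$ such that, with probability at least $1-\gamma$,*
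$$\operatorname{agr}_C(h)\ge\operatorname{agr}_C(f)-5\gamma-\ell\delta\qquad\text{for every function } f.$$

*Proof.* For $w=(x,b)$ let $N(w)=|C^{-1}(w)|$. Given $w,i,G$ and the coins of $A$, call $v\in\{0,1\}^i$ a *hit* if $A$ finds a preimage of $(w,i,G,v)$. This can be checked efficiently. Let $p_i(w)$ be the probability of a hit for uniform $G$, $v$ and coins, so that $2^ip_i(w)$ is the expected number of hits. Let $e_i(w)$ be the expected number of seeds $r\in C^{-1}(w)$ for which $G_ir$ is not a hit. By the definition of $\delta$,
$$\sum_{w,i}e_i(w)=2^m\ell\delta.$$

Every hit is the hash of a seed in $C^{-1}(w)$. Conversely, discard the seeds whose hash is not a hit, and those that share their hash with another seed in $C^{-1}(w)$. The remaining seeds give distinct hits. Two distinct seeds collide with probability $2^{-i}$, so
$$N(w)-e_i(w)-\frac{N(w)^2}{2^i}\ \le\ 2^ip_i(w)\ \le\ N(w).\tag{1}$$

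**The hypothesis.** For each $i$, draw and hardwire $\lceil\gamma^{-4}(n+2+\log(\ell/\gamma))\rceil$ independent choices of $G$, $v$ and coins. Let $\hat p_i(w)$ be the fraction of them that give a hit for $w$. Put
$$\widetilde N(w)=\max\Big\{0,\ \max_{i\in[\ell]}2^i\big(\hat p_i(w)-\gamma^2\big)\Big\},$$
and let $h(x)$ be a label $b$ that maximizes $\widetilde N(x,b)$.

**Analysis.** By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ we have $|\hat p_i(w)-p_i(w)|\le\gamma^2$ for all $2^{n+1}\ell$ pairs $(w,i)$. Assume this holds. Then $0\le\widetilde N\le N$ by (1).

If $N(w)\ge1$, take the $i\in[\ell]$ with $N(w)/\gamma\le2^i<2N(w)/\gamma$. By (1),
$$N(w)-\widetilde N(w)\le e_i(w)+\frac{N(w)^2}{2^i}+2\gamma^22^i\le e_i(w)+5\gamma N(w).$$
Hence $\sum_w(N(w)-\widetilde N(w))\le2^m(5\gamma+\ell\delta)$. For every $f$,
$$\sum_xN(x,h(x))\ge\sum_x\widetilde N(x,h(x))\ge\sum_x\widetilde N(x,f(x))\ge\sum_xN(x,f(x))-2^m(5\gamma+\ell\delta).$$
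Dividing by $2^m$ proves the lemma. □

### 3.2. Proof of Theorem 1

We prove both statements together. For the worst case, let $I=\{0,1\}^*$ and $z=u$. For the average case, let $I=1^*$ and $z\leftarrow S(u)$. Assuming that no family indexed by $I$ is one-way, we compute $L(z)$ efficiently with probability at least $7/12$ for all long $u\in I$. In the first case this puts $L$ in **BPP**. In the second it contradicts hardness on average.

By adding dummy queries and decreasing $\varepsilon$, assume that every round has exactly $q$ queries, with $q$ a power of two, and that $q$ and $1/\varepsilon$ are polynomially bounded functions of $|u|$. Choose a noticeable $\gamma=2^{-d}\le\min\{\varepsilon/7,\,1/(24tq)\}$.

We construct PPT algorithms $B_1,\dots,B_t$, where $B_j(u,C)$ answers a query $C$ of round $j$. Suppose that $B_1,\dots,B_{j-1}$ have been defined. Consider the following PPT experiment with coins $\rho$: generate $z$, run the reduction with these algorithms answering, and output a uniformly chosen query $C_u(\rho)$ of round $j$. View all these queries as having the same number $m=\mathrm{poly}(|u|)$ of inputs, some of them unused. Let $\ell$ be the least power of two with $\ell\ge m+d$, and set
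$$g_u(\rho,r,i,G)=\big(C,\,F_C(r,i,G)\big),\qquad\text{where } C=C_u(\rho).$$

Lemma 2.3 gives an inverter for $g_u$ with failure probability at most $\gamma^2/\ell$. A preimage of $(C,y)$ contains a preimage of $y$ under $F_C$. Fixing $u$ and $C$ therefore gives an inverter for $F_C$, whose failure probability $\delta_C$ satisfies $\mathbb E_C[\ell\delta_C]\le\gamma^2$. Let $B_j(u,C)$ apply Lemma 3.1 to this inverter.

By Markov's inequality, $\ell\delta_C\le\gamma$ except with probability $\gamma$. Since $6\gamma<\varepsilon$, a random query of round $j$ receives an $\varepsilon$-good answer except with probability $2\gamma$. Thus all answers in all rounds are good except with probability $2tq\gamma\le1/12$.

Now run the reduction with $B_1,\dots,B_t$. This takes polynomial time because $t$ is constant. Compare it with the run in which every answer that is not good is replaced by the best circuit in $\mathcal C$. The latter run is correct with probability at least $2/3$, and the two runs differ with probability at most $1/12$. So ours is correct with probability at least $7/12$. □

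**Remark 3.2.** The proof uses the reduction's guarantee only for strategies that never see $\omega$ and that return hypotheses of polynomial size. When $t=1$, only one family is inverted and every estimate concerns a single $u$. In that case the same proof gives one-wayness at all large lengths.

## 4. Fully Non-Adaptive Reductions Collapse PH

### 4.1. Lower bounds on cross-entropy

Distributions are given by sampling circuits. We use the following published results.

**Fact 4.1.** *The following promise problems are in* **AM**.

1. *(Goldwasser–Sipser [12].) Given $D$, a string $a$, a rational $c$ and $1^k$, accept if $\log(1/D(a))\le c$, and reject if $\log(1/D(a))>c+1/k$.*
2. *(Entropy Difference [11, 1].) Given $Z$ and $W$, accept if $H(Z)-H(W)\ge1$, and reject if $H(Z)-H(W)\le-1$.*

As usual, polynomially many such protocols can be run in parallel with exponentially small error, and constant-round public-coin protocols define **AM** [4].

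**Lemma 4.2.** *Let $Q,D$ satisfy $Q\le2D$ pointwise, and put $\sigma=\mathbb E_{a\leftarrow Q}\log(1/D(a))$. Let $k$ be a power of two and $kc$ a nonnegative integer, both given in unary. There is an* **AM** *protocol that accepts if $\sigma\ge c$ and rejects if $\sigma\le c-4/k$.*

*Proof.* Let $D'=(1-1/k)D+Q/k$. Expanding $\sum_aD'(a)\log(1/D(a))$ in two ways gives
$$H(D')+\mathrm{KL}(D'\|D)=(1-1/k)H(D)+\sigma/k.$$
Since $|D'-D|\le D/k$ and $\ln y\le y-1$,
$$0\le\mathrm{KL}(D'\|D)\le2\sum_a\frac{(D'(a)-D(a))^2}{D(a)}\le\frac2{k^2}.$$
Let $Z$ consist of $k^2$ independent copies of $D'$ and $3$ uniform bits. Let $W$ consist of $k^2-k$ independent copies of $D$ and $kc$ uniform bits. Then $H(Z)-H(W)$ lies between $k(\sigma-c)+1$ and $k(\sigma-c)+3$. Apply Fact 4.1(2). □

### 4.2. Proof of Theorem 2

Fix $z$. The coins $\omega$ determine points $a_1(\omega),\dots,a_q(\omega)$, where the point $(C,x)$ asks for the value at $x$ of the hypothesis for $C$. By padding, $q$ is a power of two independent of $\omega$. Let $Q$ be the distribution of $a_j(\omega)$ for uniform $j$ and $\omega$, and write $Q(C)=\sum_xQ(C,x)$.

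For $b\in\{0,1\}$, sample $D_b$ as follows. Draw $(C,x)\leftarrow Q$, and with probability $1/2$ output it. Otherwise draw an example $(x',y)$ from $C$, and output $(C,x')$ if $y=b$ and $\bot$ if not. Thus
$$2D_b(C,x)=Q(C,x)+Q(C)P_C(x,b).\tag{2}$$

**The hypotheses.** For $0\le\tau\le\varepsilon/4\le1$ and $Q(C)>0$, define
$$h^\tau_C(x)=1\iff D_1(C,x)>2^\tau D_0(C,x).$$
By (2), whenever this predicts $1$, that label is the more likely one. Whenever it predicts $0$,
$$Q(C)\big(P_C(x,1)-P_C(x,0)\big)\le2(2^\tau-1)D_0(C,x)\le2\tau D_0(C,x).$$
Since $\sum_xD_0(C,x)\le Q(C)$, the agreement of $h_C^\tau$ is within $2\tau<\varepsilon$ of optimal. Hypotheses for queries with $Q(C)=0$ are never evaluated, and can be any good ones. So for each fixed $\tau$, the machine $M$ with answers $h^\tau$ outputs $L(z)$ with probability at least $2/3$.

**The protocol.** Put $s_b(a)=\log(1/D_b(a))$ and $\sigma_b=\mathbb E_Q[s_b]$. On the support of $Q$ we have $0\le s_b\le R$, where $R$ bounds the number of coins of the samplers. Let $T=2100q$, and let $k=\mathrm{poly}(|z|)$ be a power of two with $T/k\le\varepsilon/4$. All of Merlin's numbers must be multiples of $1/k$ in $[0,R]$.

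1. Arthur sends independent $\omega_1,\dots,\omega_K$, where $K=200k^2R^2$. They determine a list of $Kq$ points. Write $\operatorname{avg}$ for the average over this list.
2. For each $b$, Merlin sends a number $c_b$, and a number $\tilde s_b$ for each entry of the list. He proves $\sigma_b\ge c_b$ by Lemma 4.2, and $s_b\le\tilde s_b$ for each entry by Fact 4.1(1).
3. Arthur aborts if a proof fails, or if $\operatorname{avg}\tilde s_b>c_b+3/k$ for some $b$.
4. Arthur picks uniform $\kappa\in[K]$ and $\tau\in\{1/k,\dots,T/k\}$. He runs $M$ with coins $\omega_\kappa$, answering $1$ at a point exactly when $\tilde s_0-\tilde s_1>\tau$, and outputs its decision.

**Analysis.** By Chebyshev's inequality over the $K$ independent runs, $|\operatorname{avg}s_b-\sigma_b|\le1/k$ for both $b$, except with probability $0.01$. Except with another $0.01$, no subprotocol errs. Suppose that neither exception occurs.

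The honest Merlin rounds $\sigma_b$ down and each $s_b$ up, so Arthur does not abort.

For any Merlin, if Arthur does not abort, then $\tilde s_b\ge s_b-1/k$ at every entry, and
$$\operatorname{avg}\tilde s_b\le c_b+3/k\le\sigma_b+7/k\le\operatorname{avg}s_b+8/k.$$
Consequently $\operatorname{avg}|\tilde s_b-s_b|\le10/k$.

Arthur's answer at an entry differs from $h^\tau$ only if $\tau$ lies between $s_0-s_1$ and $\tilde s_0-\tilde s_1$. The number of such thresholds is at most $1+k|\tilde s_0-s_0|+k|\tilde s_1-s_1|$, which averages at most $21$. So some answer in the chosen run differs from $h^\tau$ with probability at most $21q/T=0.01$.

Unconditionally, $\omega_\kappa$ is uniform and independent of $\tau$. By a union bound, the honest Merlin makes Arthur output $L(z)$ with probability at least $2/3-0.03$, and no Merlin makes him output $1-L(z)$ with probability above $1/3+0.03$. Accepting on output $1$ gives $L\in\mathbf{AM}$, and accepting on output $0$ gives $L\in\mathbf{coAM}$. □

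### 4.3. Consequences

**Corollary 4.3** ([3, Corollary 4.8]). *Suppose that an* **NP**-*complete language reduces to agnostic circuit learning with bounded adaptivity. If some language in* **NP** *is hard on average, then one-way functions exist. If the reduction is fully non-adaptive, then* **PH** *collapses to its second level.*

*Proof.* By composition, every language in **NP** has such a reduction. Theorem 1 gives the first claim. For the second, Theorem 2 gives $\mathbf{coNP}\subseteq\mathbf{AM}$, which implies the collapse [6]. □

**Karp reductions.** The gap problems of [3] distinguish queries on which some $f\in\mathcal C$ has agreement at least $\alpha$ from queries on which every predictor has agreement at most $\beta$, for a noticeable gap $\alpha-\beta$. The predictors are all functions in $\mathsf{SGL}$, and circuits of size $n^{\log n}$ in $\mathsf{CGL}$.

One decides $\mathsf{SGL}$ by requesting an $(\alpha-\beta)/2$-good hypothesis and testing it on fresh examples. Hence both theorems cover Karp and truth-table reductions to $\mathsf{SGL}$. For $\mathsf{CGL}$ the same test works on hypotheses of polynomial size. By Remark 3.2, Theorem 1 covers these reductions too, provided $n$ is polynomially related to the input length.

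A collapse is also asserted for $\mathsf{CGL}$ in [3], on the ground that a reduction to it is fully non-adaptive. However, a NO instance may have a good predictor of exponential size, which fools the test, and the hypotheses in the **coAM** simulation come from an unbounded prover. So that step does not follow. Witness encryption for **NP** secure against size $n^{\log n}$ gives a Karp reduction from SAT to $\mathsf{CGL}$, by labeling each ciphertext with its plaintext bit (see [9]). The assertion would therefore mean that such encryption collapses **PH**. We do not claim it.

**Remark 4.4.** In the PAC case $\alpha=1$, the statement $\mathsf{CGL}\in\mathbf{SZKA}$ of [3] follows from a familiar challenge protocol. The verifier repeatedly samples an example, sends it without its label, and checks the label returned. On YES instances he can simulate his view exactly. On NO instances a polynomial-size prover passes each round with probability at most $\beta$. The problem is in **MA**, and Ong and Vadhan [19] show that every problem in **MA** with an honest-verifier statistical zero-knowledge argument is in **SZKA**. Theorems 1 and 2 do not use this remark.

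## A. Amplifying inverters

*Proof of Lemma 2.3.* This is the standard argument. Let $k=\lceil2|u|/\delta\rceil$. The $k$-fold direct product of $g_u$ is not one-way. Hence some PPT algorithm $B$ inverts it with probability at least $\lambda=|u|^{-c}$, for some constant $c$ and all long $u\in I$. (Otherwise, for any $B$, choosing one violating $u$ for each $c$, of increasing lengths, would give an infinite set on which its success is negligible.)

Given $y$, do the following $\lceil2k|u|/\lambda\rceil$ times for each $j\in[k]$: place $y$ in position $j$, fill the other positions with fresh random images, and run $B$. Output a preimage of $y$ if one is found.

Call $y$ *$j$-bad* if one such trial inverts the whole tuple with probability below $\lambda/(2k)$. If for every $j$ a random image were $j$-bad with probability above $\delta/2$, the success probability of $B$ would be at most
$$k\cdot\frac{\lambda}{2k}+(1-\delta/2)^k\le\frac\lambda2+e^{-|u|}<\lambda.$$
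So for some $j$, a random image is $j$-bad with probability at most $\delta/2$. On every other image the algorithm fails with probability at most $e^{-|u|}\le\delta/2$. □
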